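# A Short Convergence Proof for Lookahead-Replicate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the convergence of Lookahead-Replicate (LR), an algorithm of Asadi et al. (2024) that trains the target network to match the online network in function space. Their main theorem states that each iteration contracts the Euclidean distance to a solution. We derive this contraction from one elementary lemma, applied once to each inner loop. We also show that no instance satisfies the hypotheses of the original theorem. Our proof works under a weaker hypothesis that can be satisfied at every discount factor. It allows nonlinear value functions and any number of inner steps.

## 1. Introduction

Many reinforcement learning (RL) algorithms keep two value functions: an online network, which is trained, and a target network, which supplies the regression targets. The target is usually refreshed by copying parameters. In Lookahead-Replicate (Asadi et al., 2024), it is instead trained by gradient descent to agree with the online network.

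The convergence proof of Asadi et al. treats the two loops of LR separately. Three lemmas handle the Lookahead loop. A fourth handles one Replicate step by placing a step size between the roots of two quadratics. An induction with a second step size handles the remaining steps. Do the two loops really need different arguments?

They do not. Both are gradient descent on the same strongly convex function, with a gradient error bounded by a multiple of the error in the frozen parameter. One estimate therefore covers both loops. With a suitable Replicate step size, its two instances add up to the theorem in one line. Appendix A contains the whole proof.

This view also reveals that one hypothesis of the original theorem can never hold. That settles the printed statement, but says nothing about LR. We therefore prove the same conclusion under a weaker hypothesis, and give examples that satisfy it.

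## 2. Background

Fix a policy in a Markov decision process with $n$ states. Let $P$ be its transition matrix, $R$ its reward vector, and $\gamma\in(0,1)$ the discount factor. The Bellman operator is $\mathcal Tv=R+\gamma Pv$. Each parameter $u\in\mathbb R^d$, where $d\ge1$, defines a value function $v_u\in\mathbb R^n$.

We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_D^2=x^\top Dx$, where $D$ is diagonal and its diagonal is a probability distribution over states. The two losses and the solution set are

$$H(\theta,w)=\|v_w-\mathcal Tv_\theta\|_D^2,\qquad G(\theta,w)=\|v_\theta-v_w\|_D^2,$$

$$\mathcal F_{value}=\{(\theta,w): v_w=\mathcal Tv_\theta\ \text{ and }\ v_\theta=v_w\}.$$

Given integers $K_L,K_R\ge1$ and step sizes $\alpha,\beta$, iteration $t$ of LR runs two loops.

- **Lookahead.** Starting from $u=w^t$, perform $K_L$ steps $u\leftarrow u-\alpha\nabla_wH(\theta^t,u)$. The result is $w^{t+1}$.
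- **Replicate.** Starting from $u=\theta^t$, perform $K_R$ steps $u\leftarrow u-\beta\nabla_\theta G(u,w^{t+1})$. The result is $\theta^{t+1}$.

As in the original analysis, we take a solution $(\theta^\star,w^\star)\in\mathcal F_{value}$ as given. The error after $t$ iterations is

$$E_t=\|(\theta^t,w^t)-(\theta^\star,w^\star)\|.$$

## 3. Revisiting the Hypotheses

We use the two standing assumptions of Asadi et al. (2024). All constants are positive.

**Assumption 3.1.** The map $u\mapsto v_u$ is differentiable, and $\|v_u-v_{u'}\|_D\le\kappa_1\|u-u'\|$ for all $u,u'$.

The original assumption has $\|v_u-v_{u'}\|$ on the left. It implies ours with the same constant, since $\|x\|_D\le\|x\|$.

**Assumption 3.2.** For all $\theta,\theta',w,w'$:

1. $\|\nabla_wH(\theta,w)-\nabla_wH(\theta',w)\|\le F_\theta\|\theta-\theta'\|$.
2. $\|\nabla_wH(\theta,w)-\nabla_wH(\theta,w')\|\le L\|w-w'\|$.
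3. $H(\theta,\cdot)$ is $F_w$-strongly convex, that is, $H(\theta,\cdot)-\frac{F_w}{2}\|\cdot\|^2$ is convex.

Theorem 4.3 of Asadi et al. states that $E_{t+1}\le\sigma E_t$ for some $\sigma<1$, with $\alpha=1/L$ and suitable Replicate step sizes, provided that

$$F_w>\max\Big\{F_\theta,\ 7\kappa_1^2,\ \frac{4\kappa_1^2}{1-\zeta}\Big\}.\tag{1}$$

Here $\zeta=\max\{a,(1-a)F_\theta^2/F_w^2\}$ and $a=\max\{1-F_w/L,0\}^{K_L}$. Our first claim shows that (1) never holds.

**Claim 1:** Assumptions 3.1 and 3.2 imply $F_w\le2\kappa_1^2$.

To see this, fix $\theta$. Strong convexity and the triangle inequality give

$$H(\theta,0)+\langle\nabla_wH(\theta,0),w\rangle+\tfrac{F_w}{2}\|w\|^2\le H(\theta,w)\le\big(\sqrt{H(\theta,0)}+\kappa_1\|w\|\big)^2.$$

Dividing by $\|w\|^2$ and letting $\|w\|\to\infty$ proves the claim.

The printed theorem is thus vacuously true. This covers its restatement with specific step sizes (their Theorem A.5), and it does not require a solution to exist.

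A version with content needs different Replicate step sizes. After the first step, the original ones involve $\sqrt{J^2-32}$ with $J=2F_w(1-\zeta)/\kappa_1^2-2$. By Claim 1, $|J|\le2$ whenever $\zeta<1$, so they are not real numbers. Such a version also needs some condition on $\kappa_1$, as our second claim shows.

**Claim 2:** There is an instance satisfying Assumptions 3.1 and 3.2, with $F_w>F_\theta$ and $\mathcal F_{value}\neq\emptyset$, in which a pair outside $\mathcal F_{value}$ is fixed by LR for all step sizes.

The instance is given in Appendix B.

## 4. Convergence of Lookahead-Replicate

We replace (1) by a condition on the product of two ratios:

$$\eta=\frac{F_\theta}{F_w},\qquad \lambda=\frac{2\kappa_1^2}{F_w},\qquad \rho=\eta\lambda.$$

The ratio $\eta$ bounds how much error Lookahead passes from $\theta$ to $w$, and $\lambda$ bounds how much Replicate passes back. Condition (1) requires both to be below one, whereas Claim 1 says that $\lambda\ge1$. It is enough for their product to be small.

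### 4.1 An Illustrative Example

Take any Markov chain with a positive stationary distribution, and put that distribution on the diagonal of $D$. Use the rescaled table $v_u=D^{-1/2}u$. Then a solution exists, and

$$H(\theta,w)=\big\|w-D^{1/2}R-\gamma D^{1/2}PD^{-1/2}\theta\big\|^2.$$

Jensen's inequality and stationarity give $\|Px\|_D\le\|x\|_D$. The assumptions therefore hold with $\kappa_1=1$, $F_w=L=2$ and $F_\theta=2\gamma$. Hence $\rho=\gamma$, and the theorem below applies at every discount factor.

### 4.2 Convergence Analysis

**Theorem 4.1.** *Suppose that Assumptions 3.1 and 3.2 hold and that $(\theta^\star,w^\star)\in\mathcal F_{value}$. Let $K_L,K_R\ge1$ and $0<\alpha\le1/L$, and set*

$$p=1-(1-\alpha F_w)^{K_L},\qquad q=\frac{p}{\lambda^2},\qquad \beta=\frac{1-(1-q)^{1/K_R}}{F_w}.$$

*If $(1+p)\rho^2<1$, then from any initial pair the iterates of LR satisfy*

$$\|(\theta^{t+1},w^{t+1})-(\theta^\star,w^\star)\|\le\sigma\,\|(\theta^t,w^t)-(\theta^\star,w^\star)\|$$

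*for all $t\ge0$, where*

$$\sigma^2=\max\big\{1-p^2,\ 1-q+(1+p)q\rho^2\big\}<1.$$

Since $p\le1$, the original step size $\alpha=1/L$ is allowed whenever $\rho<1/\sqrt2$. Condition (1) gives $\eta<1$ and $\lambda<2/7$, hence $\rho<2/7$. So Theorem 4.1 contains Theorem 4.3 of Asadi et al., with the same norm, the same $\alpha$, and all $K_L$ and $K_R$. Moreover, $p\to0$ as $\alpha\to0$, so a smaller $\alpha$ covers every $\rho<1$.

**Corollary 4.2.** *In the setting of Theorem 4.1,*

$$\|v_{\theta^t}-v_{w^t}\|_D\le\sqrt2\,\kappa_1\sigma^tE_0.$$

*If $\mathcal T$ is nonexpansive in $\|\cdot\|_D$, as it is when the state distribution is stationary, then the same bound holds for $\|v_{w^t}-\mathcal Tv_{\theta^t}\|_D$.*

Both results are proved in Appendix A.

## 5. Related Work

The closest work is Asadi et al. (2024), whose proof is the only earlier one of this theorem that we know. It builds on the analysis of temporal-difference (TD) learning by Asadi et al. (2023). At $\alpha=1/L$, our Lookahead estimate is their Lemma A.3. They also split the Replicate gradient at the true value function and apply the strong convexity of $H(\theta^\star,\cdot)$ to one part. We add the common treatment of the two loops and the choice $q=p/\lambda^2$. These remove the quadratic-root estimates, the separate first Replicate step, and the induction on the joint error.

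Comparing an update with an exact gradient step through the triangle inequality is a standard device. Balakrishnan et al. (2017) use it for gradient EM. Van der Werf et al. (2026) use it to analyze TD with a frozen target, but their target is copied, so there is no Replicate loop. Park et al. (2025) train the target by gradient steps and prove convergence in the tabular case. The requirement $\eta\lambda<1$ is a small-gain condition in the sense of Zames (1966).

Our lemma uses a quadratic upper bound in place of smoothness. Guille-Escuret et al. (2021) obtained the corresponding rate for exact gradient descent. The convexity inequality in our proof of the lemma is a form of one in Goujaud et al. (2022, Theorem 2.6). We prove what we need directly and rely on none of these results.

## 6. Conclusion

Lookahead and Replicate are perturbed gradient methods for a single function. This gives a short proof that LR contracts, with one constant step size per loop and an explicit rate. It also replaces an unsatisfiable hypothesis by a weaker one that holds in concrete examples.

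## 7. Future Work

The proof shows that Assumption 3.2 forces $\theta^\star=w^\star$. Neither the original theorem nor ours therefore covers solutions with distinct parameters, which were a main motivation for LR. A natural next step is to bound the distance to the whole set $\mathcal F_{value}$ under an assumption that permits many minimizers.

## References

Asadi, K., Sabach, S., Liu, Y., Gottesman, O., and Fakoor, R. TD convergence: An optimization perspective. *NeurIPS*, 2023. arXiv:2306.17750.

Asadi, K., Liu, Y., Sabach, S., Yin, M., and Fakoor, R. Learning the target network in function space. *ICML*, PMLR 235:1902–1923, 2024. arXiv:2406.01838.

Balakrishnan, S., Wainwright, M. J., and Yu, B. Statistical guarantees for the EM algorithm: From population to sample-based analysis. *Annals of Statistics*, 2017. arXiv:1408.2156.

Goujaud, B., Taylor, A., and Dieuleveut, A. Optimal first-order methods for convex functions with a quadratic upper bound. arXiv:2205.15033, 2022.

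Guille-Escuret, C., Goujaud, B., Girotti, M., and Mitliagkas, I. A study of condition numbers for first-order optimization. *AISTATS*, 2021. arXiv:2012.05782.

Park, B., Lee, T., and Lee, D. Deep Q-learning with gradient target tracking. arXiv:2503.16700, 2025.

Tsitsiklis, J. N. and Van Roy, B. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 1997.

van der Werf, I., Rozada, S., and Marques, A. G. A contraction framework for stochastic operators with bootstrapping: Application to TD learning. arXiv:2609.29961, 2026.

Zames, G. On the input-output stability of time-varying nonlinear feedback systems, Part I. *IEEE Transactions on Automatic Control*, 1966.

## A. Proof of Theorem 4.1

We begin with the estimate that serves both loops.

**Lemma A.1.** *Let $h,\mu>0$. Let $f:\mathbb R^d\to\mathbb R$ be differentiable and $\mu$-strongly convex, with $0\le f(z)\le\|z\|^2/(2h)$ for all $z$. Then $r:=1-h\mu\ge0$. Moreover, if $u^{k+1}=u^k-hg^k$ and $\|g^k-\nabla f(u^k)\|\le\mu c$ for $0\le k<K$, then*

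$$\|u^K\|^2\le r^K\|u^0\|^2+(1-r^K)\,c^2.$$

*Proof.* The function $f$ attains its minimum value $0$ at the origin. So the convex function $\phi=h\big(f-\frac\mu2\|\cdot\|^2\big)$ and its gradient both vanish there, and

$$0\le\phi(z)\le\tfrac r2\|z\|^2\qquad\text{for all }z.$$

In particular $r\ge0$. Fix $u$ and let $s=\nabla\phi(u)$. By convexity,

$$\langle s,z-u\rangle\le\phi(z)-\phi(u)\le\tfrac r2\|z\|^2.$$

If $r>0$, taking $z=s/r$ gives $\|s\|^2\le2r\langle s,u\rangle$. If $r=0$, the same inequality holds because $\phi\equiv0$ and $s=0$. Expanding the square $\|ru-s\|^2$, we obtain

$$\|u-h\nabla f(u)\|=\|ru-s\|\le r\|u\|.$$

The triangle inequality now gives $\|u^{k+1}\|\le r\|u^k\|+(1-r)c$. By convexity of the square, $\|u^{k+1}\|^2-c^2\le r(\|u^k\|^2-c^2)$. Iterating proves the lemma. ∎

**Proof of Theorem 4.1.** Let $v^\star=v_{\theta^\star}=v_{w^\star}=\mathcal Tv_{\theta^\star}$, and define

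$$f(u)=\|v_u-v^\star\|_D^2=H(\theta^\star,u)=G(u,w^\star).$$

This function is $F_w$-strongly convex, and both $\theta^\star$ and $w^\star$ minimize it. They are therefore equal, and we translate the parameter space so that $\theta^\star=w^\star=0$.

*Step sizes.* Assumption 3.2(2) gives $f(z)\le\frac L2\|z\|^2$, and Assumption 3.1 gives $f(z)\le\kappa_1^2\|z\|^2$. So Lemma A.1 applies with $\mu=F_w$, both for $h=\alpha$ and for every $0<h\le1/(2\kappa_1^2)$. Its first assertion gives $0<p\le1$ and $\lambda\ge1$. Hence $0<\beta F_w\le q\le1/\lambda$, so $\beta\le1/(2\kappa_1^2)$ and the lemma also applies for $h=\beta$.

*Gradient errors.* Let $J_u$ be the Jacobian of $v$ at $u$. Assumption 3.1 gives $\|J_ue\|_D\le\kappa_1$ for every unit vector $e$, and $\|v^\star-v_w\|_D\le\kappa_1\|w\|$. Using Assumption 3.2(1) in the first line and Cauchy–Schwarz in the second,

$$\begin{aligned}
\|\nabla_wH(\theta,u)-\nabla f(u)\|&\le F_\theta\|\theta\|,\\
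\|\nabla_\theta G(u,w)-\nabla f(u)\|&=2\|J_u^\top D(v^\star-v_w)\|\le2\kappa_1^2\|w\|.
\end{aligned}$$

*Contraction.* Apply the lemma to Lookahead with $c=\eta\|\theta^t\|$, and to Replicate with $c=\lambda\|w^{t+1}\|$. The factor $r^K$ equals $1-p$ in the first case and $1-q$ in the second. Since $p\eta^2=q\rho^2$ and $q\lambda^2=p$, we get

$$\begin{aligned}
\|w^{t+1}\|^2&\le(1-p)\|w^t\|^2+q\rho^2\|\theta^t\|^2,\\
\|\theta^{t+1}\|^2&\le(1-q)\|\theta^t\|^2+p\|w^{t+1}\|^2.
\end{aligned}$$

Multiplying the first inequality by $1+p$ and adding the second yields

$$\|\theta^{t+1}\|^2+\|w^{t+1}\|^2\le\big(1-q+(1+p)q\rho^2\big)\|\theta^t\|^2+(1-p^2)\|w^t\|^2.$$

Both coefficients are below one, because $p,q>0$ and $(1+p)\rho^2<1$. ∎

**Proof of Corollary 4.2.** By the triangle inequality, together with $\mathcal Tv^\star=v^\star$ and nonexpansiveness for the second quantity, each quantity is at most

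$$\|v_{\theta^t}-v^\star\|_D+\|v_{w^t}-v^\star\|_D\le\sqrt2\,\kappa_1E_t\le\sqrt2\,\kappa_1\sigma^tE_0.\qquad∎$$

## B. Examples on the Role of the Hypotheses

These examples are not needed for the proof of Theorem 4.1.

### B.1 The rate can be attained

Take one state, zero reward, $v_u=u$ and $\alpha=1/L=1/2$. Then $p=q=1$, $\beta=1/2$ and $\rho=\gamma$. One iteration maps $(\theta,w)$ to $(\gamma\theta,\gamma\theta)$. Starting from $w=0$, the error is multiplied by exactly $\sqrt2\gamma=\sigma$. So for these step sizes the threshold $\rho<1/\sqrt2$ cannot be improved.

### B.2 A solution must be assumed to exist

Take two states with unequal rewards, uniform $P$ and $D$, and $v_u=(u,u)$. The assumptions hold with $\kappa_1=1$, $F_w=L=2$ and $F_\theta=2\gamma$, so $\rho=\gamma$ can be arbitrarily small. Yet no constant vector solves the Bellman equation, so $\mathcal F_{value}$ is empty.

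### B.3 Proof of Claim 2

We use a rotating parameterization, in the spirit of the spiral example of Tsitsiklis and Van Roy (1997). Take three states, zero reward, uniform $P$ and $D$, and $\gamma=1/2$. Extend $e_0=(1,1,1)$ to a $D$-orthonormal basis $e_0,e_1,e_2$, so that $Pe_0=e_0$ and $Pe_1=Pe_2=0$.

Choose a smooth, compactly supported $\psi:\mathbb R\to\mathbb R$ with $\psi(1)=0$, $\psi(4)=\pi/2$ and $\psi'(4)=-7/4$. Set

$$v_u=u\,\big(e_0+\cos\psi(u)\,e_1+\sin\psi(u)\,e_2\big).$$

This map has a bounded derivative, so Assumption 3.1 holds. The losses are

$$\begin{aligned}
H(\theta,w)&=(w-\theta/2)^2+w^2,\\
G(\theta,w)&=(\theta-w)^2+\theta^2+w^2-2\theta w\cos\big(\psi(\theta)-\psi(w)\big).
\end{aligned}$$

Thus $\mathcal F_{value}=\{(0,0)\}$. Since $\nabla_wH=4w-\theta$, Assumption 3.2 holds with $F_w=L=4$ and $F_\theta=1$. At $(\theta,w)=(4,1)$ we have $\nabla_wH=0$ and $\nabla_\theta G=14+8\psi'(4)=0$. So LR never leaves this pair, whatever the step sizes. ∎
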